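# Polynomial Lower Bounds for Normalized Cuts from Plain Expander Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The solver XCut of Hanauer, Henzinger, Münk, Räcke and Vötsch computes normalized cuts by repeatedly contracting expander decompositions, which it finds with random walks. These decompositions are *plain*: they need not have the boundary-linkedness behind the known subpolynomial guarantees for expander hierarchies. We determine what this costs for two clusters.

Let the expansion parameter satisfy $\phi=m^{-o(1)}$ and $\log(1/\phi)=\omega(\sqrt{\log m\log\log m})$. We construct multigraphs with $\Theta(m)$ edges on which the theoretical version of the algorithm, followed by local refinement, misses the optimum by a factor $m^{2/3-o(1)}$ with probability $1-o(1)$. We prove a matching upper bound for all runs whose decompositions meet their stated guarantee. Computing better plain decompositions does not remove the polynomial loss. For all $\phi=o(1)$ with $\phi=m^{-o(1)}$, there are simple bounded-degree graphs on which the ratio is at least $m^{1/2-o(1)}$ even if every level cuts the fewest possible edges.

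## 1 Introduction

An expander hierarchy summarizes a graph by a tree. One partitions the graph into well-connected pieces, contracts them, and repeats until one vertex is left. Goranci, Räcke, Saranurak and Tan [4] proved that such a tree can preserve all cuts within a factor $m^{o(1)}$. Their pieces are *boundary-linked*: they remain expanders when the edges leaving them are given much more weight in the volume.

Hanauer et al. [8] made the hierarchy practical. Their solver XCut finds the pieces by random walks, reads a normalized cut off the tree, and improves it by local search. It performs very well on social, citation and web graphs. It departs from [4] in two ways. Its pieces are only required to be $\phi$-expanders, and each level may cut about a $\sqrt\phi$ fraction of the edges instead of about a $\phi$ fraction. The authors regard the square root as unimportant for their application. They refer to an approximation guarantee for two clusters, but do not state a ratio.

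We show that both departures affect the exponent of the worst-case ratio. Suppose that each level cuts an $\eta$ fraction of the edges. Making a cut respect the pieces of one level can multiply its size by $1/\phi$. Meanwhile, the contraction multiplies the number of edges by $\eta$. A cut of constant size can therefore keep deteriorating for $h$ levels, where $\phi^{-h}\approx\eta^h m$. The loss $\phi^{-h}$ is $m^{1/2}$ for $\eta=\phi$ and $m^{2/3}$ for $\eta=\sqrt\phi$.

The difficulty is to make the randomized algorithm actually suffer this loss. The algorithm looks for sparse cuts, and the cut that it must miss is far sparser than its threshold.

**Contributions.** We prove three results for two clusters.

- Every plain hierarchy has ratio at most $4m^{\alpha}/\phi$, where $\alpha=\log(1/\phi)/\log(1/(\phi\eta))$ (Theorem 1).
- For $\phi$ in the range given in the abstract, the random-walk algorithm of [8, Section 4] has ratio at least $m^{2/3-o(1)}$ on a family of multigraphs, with probability $1-o(1)$. This holds however it chooses among its balanced sweep cuts (Theorem 2). By comparison, sweeping a single eigenvector has ratio $O(\sqrt m)$, by Cheeger's inequality [14].
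- For $\phi=o(1)$ with $\phi=m^{-o(1)}$, and $\phi\le\eta\le1/4$, some hierarchy of a simple bounded-degree graph attains the exponent $\alpha$. Minimizing the number of cut edges on every level can force a ratio of $m^{1/2-o(1)}$ (Theorem 3).

Both lower bounds survive refinement by vertex moves and swaps. Theorem 2 concerns the algorithm analyzed in [8]. It does not cover the tuned implementation, which uses a large adaptive threshold and reuses one walk.

## 2 Related Work

The closest result is in [4, Section 2.1]. Goranci et al. observe that without boundary-linkedness their analysis loses a factor of at least $1/\phi$ per level and gives only a trivial bound. That observation concerns their proof, and leaves open how good the trees really are. Our upper bound is a cut version of their level-by-level argument, stopped at an intermediate level. We know of no earlier polynomial lower bound for the normalized cuts obtained from these hierarchies when $\phi=m^{-o(1)}$.

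Trees as such are not the obstacle. Räcke [12] gave trees of polylogarithmic quality, and Hajiaghayi [7] recently showed that the optimal quality for cuts is $\Theta(\log n)$. Li, Rao and Wang [10] obtain polylogarithmic quality from a different bottom-up construction. For a single decomposition, cutting $O(\phi m\log m)$ edges suffices [9, 13]. Moshkovitz and Shapira [11] give lower bounds for that problem.

Guattery and Miller [5] showed that slowly mixing paths can hide a sparse cut from a spectral sweep, and we use their idea inside each level. Gunluk and Oliveira [6] prove polynomial lower bounds for sweeping all eigenvectors. Chan, Kwok and Lau [3] prove limitations of random walks for small-set expansion. These results concern a fixed graph. We need the errors to multiply over a sequence of graphs that the algorithm itself produces.

## 3 Preliminaries

Input graphs $G=(V,E)$ are connected and undirected. We write $w(v,v')$ for the number of edges between two vertices, also called the weight, and we count edges with multiplicity. Logarithms are binary. The degree of $v$ is $d_v$, and $D$ is the diagonal degree matrix. For $S\subseteq V$, let $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and let $\operatorname{border}(S)$ be the number of edges leaving $S$. The *conductance* and the *normalized cut value* of $S$ are

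$$\Phi(S)=\frac{\operatorname{border}(S)}{\min(\operatorname{vol}(S),\operatorname{vol}(\bar S))},\qquad \theta(S)=\frac{\operatorname{border}(S)}{\operatorname{vol}(S)}+\frac{\operatorname{border}(S)}{\operatorname{vol}(\bar S)}.$$

Let $\mathrm{OPT}=\min_S\theta(S)$. The graph $G\{A\}$ is the subgraph induced by $A$, with loops that restore the degrees. A *$\phi$-expander decomposition* is a partition such that, for every part $A$, all cuts of $G\{A\}$ have conductance at least $\phi$.

**Hierarchies.** A hierarchy is a sequence $G=G_0,G_1,\dots$ ending in a single vertex. The graph $G_{i+1}$ arises from $G_i$ by contracting the parts of a partition and deleting loops. It is a *$(\phi,\eta)$-hierarchy* if every partition is a $\phi$-expander decomposition and $|E(G_{i+1})|\le\eta|E(G_i)|$. A vertex of $G_i$ represents a subset of $V$, called a *cluster*. Its degree in $G_i$ equals the border of this cluster.

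**The solver.** The solver for two clusters [8, Section 5] first picks the cluster $Z\ne V$ that minimizes $\theta(Z)$. It then descends the hierarchy. On each level it may move one vertex across the cut, or exchange two vertices, whenever this decreases $\theta$. We denote the final value by $\mathrm{ALG}$.

**The random-walk decomposition.** We restate the procedure of [8, Section 4.1]. A call receives a set $U\subseteq V(G_i)$, initially all of $V(G_i)$, and starts with $A=U$ and $L=\emptyset$. In iteration $t=1,\dots,T$ it draws a fresh standard Gaussian vector $r$ and computes

$$u=P_{t-1}\cdots P_1D^{-1}r.$$

Here $P_s$ is the lazy averaging operator of $G_i\{A\}$, for the set $A$ at the start of iteration $s$:

$$(P_sf)(v)=\tfrac12f(v)+\tfrac1{2d_v}\textstyle\sum_{v'}w(v,v')f(v').$$

A *sweep set* has the form $\{v\in A:u_v\le a\}$ or $\{v\in A:u_v\ge a\}$. A *two-ended set* has the form $\{v\in A:u_v\notin[a,b]\}$, so sweep sets are two-ended. A nonempty $S\subset A$ is *sparse* if $\operatorname{vol}(S)\le\operatorname{vol}(A)/2$ and its conductance in $G_i\{A\}$ is below $\gamma$. It is *balanced* if $\operatorname{vol}(S)\ge\beta\operatorname{vol}(U)$. An iteration has three cases.

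1. If no sweep set is sparse, nothing happens.
2. If some sparse sweep set is balanced, the call returns one. We allow any choice.
3. Otherwise the call takes a sparse two-ended set of maximum volume, and returns it if it is balanced. If not, it moves the set from $A$ to $L$, and returns $L$ if $L$ is now balanced.

If a set is returned, the algorithm recurses on it and on its complement in $U$. If all iterations pass, $A$ is trimmed as in [13] and becomes a part, and the algorithm recurses on the rest of $U$. Trimming removes nothing if every vertex of $A$ has at most a $\phi/2$ fraction of its degree going to $L$, because each vertex then absorbs its own supply in the flow problem. We use only this fact, so our results also hold without trimming.

The parameters in [8] are

$$T=1/(12\phi),\qquad\gamma=343\sqrt{\phi\log(32m^3)\log^2n},\qquad\beta=2\sqrt\phi/\log^{3/2}m.$$

It will not matter whether $m$ and $n$ refer to the input or to the current subgraph.

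In the notation of [8], our $u$ is $D^{-1}Wr$, the vector used in the correctness proof there. The pseudocode prints the first two factors in the other order. It also rescales $r$ and shifts $u$, which changes none of the sets above.

## 4 The Approximation Ratio of Plain Hierarchies

This section states our results and describes the main construction. The proofs are in the appendix. Put

$$\alpha=\frac{\log(1/\phi)}{\log(1/(\phi\eta))}.$$

**Theorem 1 (Upper Bound).** *Let $0<\phi\le1/2$ and $0<\eta<1$. Every $(\phi,\eta)$-hierarchy of a graph with $m$ edges satisfies $\mathrm{ALG}\le(4m^\alpha/\phi)\cdot\mathrm{OPT}$.*

**Theorem 2 (Random Walks).** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds. Let $m$ be sufficiently large, and let*

$$C\sqrt{\log m\log\log m}\le\log(1/\phi)\le(\log m)/C.$$

*There is a multigraph with between $m/2$ and $m$ edges on which the hierarchy built by the random-walk decomposition satisfies*

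$$\mathrm{ALG}\ge m^{2/3-\varepsilon}\cdot\mathrm{OPT}$$

*with probability $1-O(1/\log m)$.*

The guarantee stated in [8, Theorem 1] is a $\phi$-expander decomposition with $\eta=O(\sqrt\phi\log^{5/2}m)$. In the range of Theorem 2, with $C$ large, Theorem 1 bounds the ratio by $m^{2/3+\varepsilon}$ in every run that meets this guarantee on all levels. The exponent $2/3$ is therefore tight. The range includes $\phi=2^{-\log^{3/4}m}$, for which boundary-linked hierarchies have quality $m^{o(1)}$ [4].

**Theorem 3 (Optimal Decompositions).** *There are constants $c,\phi_0>0$ such that the following holds. Let $0<\phi\le\phi_0$, $\phi\le\eta\le1/4$ and $m\ge\phi^{-6}$. Some simple graph with at most $m$ edges and maximum degree at most $c$ has a $(\phi,\eta)$-hierarchy with*

$$\mathrm{ALG}\ge\phi^2\,m^{\alpha-c/\log(1/\phi)}\cdot\mathrm{OPT}.$$

*If $\eta=\phi$, so that $\alpha=1/2$, then each level of this hierarchy uses the unique $\phi$-expander decomposition that cuts the fewest edges.*

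In both lower bounds we plant a decoy, a cluster that beats all other clusters and traps the refinement. Write $\kappa(Z)=\operatorname{border}(Z)/\operatorname{vol}(Z)$.

**Lemma 4 (Decoy).** *Let $Y$ be a cluster on the last level that has more than one vertex, with $\operatorname{vol}(Y)\le\operatorname{vol}(V)/2$. Suppose that every cluster $Z\notin\{Y,V\}$ satisfies:*

*(a) $\kappa(Z)\ge4\kappa(Y)$;*

*(b) at most a quarter of the edges leaving $Z$ cross the cut $(Y,\bar Y)$.*

*Then the solver returns $(Y,\bar Y)$.*

### 4.1 Hiding a Low Conductance Cut

We build the instance for Theorem 2 from the top level down. Let $\sigma=\phi^{-1/2}$, $q=\lceil\log^2m\rceil$ and $\Lambda=\lceil\sigma\rceil$. Let $h$ be the largest integer with $\sigma^{3h+5}\le m$, and let $\ell$ be the largest even integer that is at most $\sigma/q^{h+4}$. Define

$$R=\ell^2/4,\qquad p_j=R^{j+1},\qquad b_j=q\ell p_j,\qquad c_j=2\Lambda p_{j+1},\qquad \Delta_{i,j}=2c_j\Lambda^{j-i}.$$

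Thus $R$ is slightly below $1/\phi$, and $\Lambda$ is about $1/\sqrt\phi$. We use rational weights and clear denominators at the end. Scaling all weights changes no conductance, sweep set or normalized cut value.

The graph $G_h$ is a star with center $o_h$ and leaves $x_h,z_h,y$. The three edges have weights $b_{h-1}$, $p_h$ and $p_{h-1}$, respectively. The leaves have *type* $h$, and $y$ will be the decoy. For $i=h-1,\dots,0$ we obtain $G_i$ from $G_{i+1}$ in two steps.

*The neck.* Replace $o_{i+1}$ by a set $N_i$, called the neck. It consists of four vertices $o_i,x_i,z_i,z_i'$ and $q$ paths with $\ell$ vertices each. All of its vertices except $o_i$ have type $i$. Its edges are as follows.

- The edge $o_ix_i$ has weight $b_{i-1}$, and the edge $z_iz_i'$ has weight $c_i$.
- Every path edge has weight $p_i$.
- The vertex $o_i$ and the first vertex of every path are joined to each of $z_i,z_i'$ with weight $p_i/2$.
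- The old edge $o_{i+1}x_{i+1}$, of weight $b_i$, now starts at $x_i$. Every other old edge at $o_{i+1}$ is shared equally between $z_i$ and $z_i'$.

*The cliques.* Replace every other vertex of $G_{i+1}$, say of type $j>i$, by a clique of $q$ vertices of type $j$. Share each incident edge equally among them. Give the clique edges the common weight that makes all $q$ degrees equal to $\Delta_{i,j}$.

The neck and the cliques are the *blocks* of $G_i$. Contracting them gives $G_{i+1}$. The input is $G=G_0$.

The edge $o_0x_0$ is a very light bridge of $G$ with a large volume on both sides. In $G_i$ the corresponding bridge is $o_ix_i$. It lies inside the neck, so contracting the neck replaces it by a bridge that is $R$ times heavier. It remains to show that the algorithm contracts exactly the blocks.

**Lemma 5 (Recovery).** *With probability $1-O(1/\log m)$, the random-walk decomposition partitions every $G_i$ with $i<h$ into its blocks and leaves $G_h$ in one part.*

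Two effects drive the proof. First, the factor $D^{-1}$ places vertices of small degree at the two ends of the sweep order. Case 3 therefore sets all of them aside together before the heaviest cliques are separated, and the neck stays intact. Second, once the neck is alone, its only possible sparse set is $\{x_i\}$. The paths mix so slowly that the value at $x_i$ always lies between values on the paths, so no sweep isolates it.

## 5 A Hard Instance for Optimal Decompositions

The instance for Theorem 3 uses a different reason to put a vertex on the wrong side. Most of the vertex's edges lead to the correct side, but they are spread over many parts. Its largest single attachment is on the wrong side, and an optimal decomposition keeps that attachment.

Let $F=\lfloor1/\phi\rfloor$, $J=\lceil1/\eta\rceil$ and $h\ge2$. The graph $G_{h+1}$ has vertices $o,a,y$, with $F^{h-1}$ edges between $o$ and $a$ and one edge between $o$ and $y$. The vertex $y$ is *marked*. For $i=h,\dots,1$ we obtain $G_i$ from $G_{i+1}$ in two steps.

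*The layer.* Add a set $X_i$ of $F^{i-1}$ new vertices. If $i=h$, redirect each edge between $o$ and $a$ so that it starts at its own vertex of $X_h$ instead of $o$. If $i<h$, divide $X_{i+1}$ into groups of size $F$, one for each $x\in X_i$. Redirect the edges between $o$ and that group so that they start at $x$. In both cases, join every $x\in X_i$ to $o$ by $2^{h+1-i}$ edges. Apart from $o$, the vertex $x$ has at most $F$ neighbors, with $2^{h-i}$ edges to each.

*The partners.* For every vertex $v$ of degree $d$ in $G_{i+1}$, add a new vertex $v'$ joined to $v$ by $Jd$ edges. If $v$ is marked, use $8Jd$ edges instead and mark $v'$.

The parts of $G_i$ are $\{o,o'\}\cup X_i$ and the pairs $\{v,v'\}$ with $v\ne o$. Contracting them gives $G_{i+1}$.

A last step makes the graph simple. By [2], there are constants $d_0,n_0$ such that, for all $n\ge n_0$, some simple $d_0$-regular graph on $n$ vertices has at least $3|X|$ edges leaving every set $X$ with $|X|\le n/2$. Replace every vertex of degree $d$ in $G_1$ by such a graph on $n_0Jd$ vertices, and attach its $d$ edges to distinct vertices. The result is $G=G_0$, and the regular graphs are its parts.

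## 6 Conclusion

In the range of Theorem 2, the worst-case exponent for random-walk hierarchies is $2/3$. Optimal plain decompositions lower it to exactly $1/2$. This follows from Theorems 1 and 3, since an optimal decomposition cuts an $O(\phi\log m)$ fraction of the edges. A subpolynomial guarantee therefore needs a property beyond expansion and few cut edges, such as boundary-linkedness.

These worst-case results contradict neither the decomposition theorems nor the experiments of [8]. We leave open whether the random-walk algorithm itself attains the exponent $2/3$ on simple graphs, or for larger $\phi$ such as $2^{-\sqrt{\log m}}$. In those settings, Theorem 3 only limits what can be deduced from its decomposition guarantee.

## References

[1] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition, Chapter 8. Cambridge University Press, 2013.

[2] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9 (1988).

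[3] S. O. Chan, T. C. Kwok, and L. C. Lau. Random walks and evolving sets: faster convergences and limitations. arXiv:1507.02069.

[4] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. SODA 2021. arXiv:2005.02369.

[5] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.* 19 (1998).

[6] K. Gunluk and T. Oliveira. Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995.

[7] M. Hajiaghayi. One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.

[8] K. Hanauer, M. Henzinger, R. Münk, H. Räcke, and M. Vötsch. Expander hierarchies for normalized cuts on graphs. KDD 2024. arXiv:2406.14111.

[9] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *J. ACM* 51 (2004).

[10] J. Li, S. Rao, and D. Wang. Congestion-approximators from the bottom up. SODA 2025.

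[11] G. Moshkovitz and A. Shapira. Decomposing a graph into expanding subgraphs. arXiv:1502.00409.

[12] H. Räcke. Minimizing congestion in general networks. FOCS 2002.

[13] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019. arXiv:1812.08958.

[14] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82 (1989).

## A Theoretical Analysis of the Random-Walk Instance

We take $C\ge12$ and $m$ large. A probability is *negligible* if it is $m^{-\omega(1)}$, as $e^{-\Omega(q)}$ is. Every iteration uses a fresh vector $r$, so all probability bounds below hold conditionally on the earlier execution.

### Parameters

The definition of $h$ gives

$$5\le\frac{\log m}{3\log\sigma}-3\le h\le\frac{\log m}{3\log\sigma}.$$

Since $\log q\le3\log\log m$ and $\log^2\sigma\ge(C^2/4)\log m\log\log m$, we get $(h+5)\log q\le(8/C^2)\log\sigma$. Also $\ell/2\ge\sigma/q^{h+5}$, and $q=\sigma^{o(1)}$. Hence

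$$R\ge\sigma^{2-16/C^2}>\sigma,\qquad R\ge5q\ell.\tag{1}$$

The number $n$ of vertices of $G$ satisfies

$$n\le1+\sum_{j=0}^h(q\ell+3)q^j\le\ell q^{h+2}\le\sigma/q^2.\tag{2}$$

We use three properties of the degrees in $G_i$, for $i<h$.

- **(D1)** Not counting the edge $z_iz_i'$, the neck has volume at most $(4q\ell+q+4+R)p_i\le2Rp_i=c_i/\Lambda$. All its degrees lie in $[p_i,\Delta_{i,i}]$.
- **(D2)** A vertex of type $j$ in $G_{i+1}$ has degree at most $\Delta_{i+1,j}=\Delta_{i,j}/\Lambda$. So a clique vertex of $G_i$ has at most a $1/(q\Lambda)$ fraction of its degree outside its clique. In particular, the clique weights are positive.
- **(D3)** We have $\Delta_{i,j+1}=R\Lambda\,\Delta_{i,j}$.

Each of the clusters $x_h,z_h,y$ has volume

$$M=q^h\Delta_{0,h}=4\Lambda(q\Lambda)^hR^{h+2}.$$

By (2) and (D3), the other vertices of $G$ have total volume at most $M$. Multiplying all weights by $(2q^2(q-1))^h$ makes them integers. Since $R\le\sigma^2/q^8$ and $\Lambda\le2\sigma$, the number of edges is then at most $2M(2q^3)^h\le\sigma^{3h+5}\le m$. A further integer factor brings it between $m/2$ and $m$. We continue to calculate with the unscaled weights.

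All we need about the parameters of a call is

$$1/\sigma\le\gamma\le q/\sigma,\qquad 1/(q\sigma)\le\beta\le q/\sigma,\qquad q\le T\le m.\tag{3}$$

### Setting the Light Vertices Aside

Fix $i<h$, and write $o,x,z,z'$ for $o_i,x_i,z_i,z_i'$. Let $U$ be a union of blocks that contains a clique. The cliques of largest type in $U$ are *heavy*, and $\Delta$ denotes the degree of their vertices. All other vertices of $U$ are *light*. The following facts hold when $A$ is either $U$ or the set of heavy vertices.

- **(F1)** *A set of light vertices is not balanced, and a set containing a heavy clique is balanced.* Light vertices have degree at most $\Delta/(R\Lambda)$, and hence total volume at most $\Delta/R$. Now use $q\Delta\le\operatorname{vol}(U)\le n\Delta$ and (1)–(3).
- **(F2)** *No sparse set splits a heavy clique.* Such a set would have border at least $\Delta/2$ and volume at most $n\Delta/2$, but $1/n>\gamma$.
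- **(F3)** *A nonempty union of blocks in $A$ with at most half the volume of $A$ is sparse. If $A$ contains the neck, so is every subset of the neck that contains $z$ and $z'$.* By (D1) and (D2), the border of such a set is at most $1/(2\Lambda)<\gamma$ times its volume.

Two vertices $v,v'$ of the same clique have equal loops and equal weights to all other vertices. Each averaging step therefore multiplies the difference of their values by

$$\xi=\frac12\Big(1+\frac{w(v,v)-w(v,v')}{d_v}\Big)\in\Big[\frac13,\frac23\Big].\tag{4}$$

The same formula applies to $z,z'$. For this pair (D1) gives $0\le\xi\le1/\Lambda$.

**Lemma 6.** *Suppose that $U$ also contains the neck. With probability $1-O(q/\sigma)$, there is a $t\in\{1,2\}$ such that nothing happens before iteration $t$, and iteration $t$ moves exactly the light vertices to $L$ without returning.*

*Proof.* Consider an iteration $t\le2$ with $A=U$, and put $\mu_v=d_vu_v$. For $t=1$ we have $\mu=r$. For $t=2$,

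$$\mu_v=\frac12r_v+\frac12\sum_{v'}\frac{w(v,v')}{d_{v'}}r_{v'}.$$

In both cases $\mu_v$ is a centered Gaussian of variance at least $1/4$. We claim that, with probability $1-O(q/\sigma)$:

1. on every clique, $|\mu_v|\le q$, and $\mu$ takes values in each of $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$;
2. $|\mu_v|>q/(R\Lambda)$ for every $v\in U$;
3. if $t=2$, then $\mu_z$ and $\mu_{z'}$ have the same sign.

Except with negligible probability, all $|r_v|$ are at most $q/2$, and on every clique $r$ takes values in each of $(-\infty,-5)$, $[-\frac12,\frac12]$ and $(5,\infty)$. This gives the first event for $t=1$.

For $t=2$, on a clique $K$ we can write $\mu_v=\xi r_v+\zeta$, where $\zeta$ is a linear form in $r$ that is the same for all $v\in K$. Its $q$ coefficients on $K$ are $O(1/q)$. At most three neck vertices have neighbors in $K$, and their coefficients are at most $1/q$, because their edges to $K$ are shared equally. All other coefficients are at most $1/(q\Lambda)$ by (D2). So $\zeta$ has variance $O(1/q)$, and $|\zeta|\le1/2$ except with negligible probability. With (4), this gives the first event.

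The second event fails with probability $O(nq/(R\Lambda))=O(q/\sigma)$. For the third, $|\mu_z-\mu_{z'}|\le q/\Lambda$, whereas $|\mu_z|\le q/\Lambda$ has probability $O(q/\sigma)$. This proves the claim, and we assume the three events from now on.

Let $S=\{v:u_v\notin[a,b]\}$ be sparse. Its complement has at least half the volume, so it contains a heavy vertex. By (F2) it contains a whole heavy clique. The first event now gives $[a,b]\supseteq[-1/\Delta,1/\Delta]$, and shows that the complement meets every heavy clique. By (F2) again, $S$ contains only light vertices. So by (F1), Case 2 does not occur.

By the first two events, the light vertices are exactly those with $|u_v|>q/\Delta$. They form a two-ended set, which is sparse by (F3). If Case 3 occurs, it therefore moves exactly this set to $L$, and by (F1) it does not return.

It remains to exclude Case 1 for $t=2$. By (D1), (D3) and the first two events, every neck vertex has larger $|u_v|$ than every clique vertex. By the third event and symmetry, we may assume $u_z,u_{z'}>0$. The sweep set $\{v:u_v\ge\min(u_z,u_{z'})\}$ lies in the neck and contains $z,z'$. It is sparse by (F3). ∎

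### Separating the Heavy Cliques

**Lemma 7.** *Suppose that, at the start of an iteration $t\le3$, the set $A$ consists of the heavy vertices of $U$ and $L$ of the light ones, if any. If $A$ is a single clique, it becomes a part. Otherwise, except with negligible probability, the call returns a union of some but not all heavy cliques.*

*Proof.* By (F1) and (F2), every sparse set is a balanced union of heavy cliques. So Case 3 does not occur from now on, and $A$ stays fixed.

If $A$ is a single clique, there is no sparse set and all iterations pass. Since $L$ is a union of blocks, the weight between $A$ and $L$ is at most

$$\operatorname{vol}(L)/(2\Lambda)\le\Delta/(2R\Lambda)\le\phi\Delta/2.$$

Hence trimming removes nothing.

Otherwise, suppose that the call reaches iteration $q$, and put $W=P_{q-1}\cdots P_1$. Except with negligible probability, all $|r_v|$ are at most $q/2$. By (4), the values of $u$ on each heavy clique then lie in an interval of length $\delta=(2/3)^{q-1}q/\Delta$.

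Take $v\in K$ and $v'\in K'$ in distinct heavy cliques. By (D2), the probability distribution $W(v,\cdot)$ has mass at least $3/4$ on $K$, and $W(v',\cdot)$ has mass at most $1/4$ on $K$. In the linear form $u_v-u_{v'}$, the coefficients on $K$ thus sum to at least $1/(2\Delta)$. By Cauchy–Schwarz, its variance is at least $1/(4q\Delta^2)$. Therefore

$$\Pr[|u_v-u_{v'}|\le2\delta]=O\big(q^{3/2}(2/3)^q\big),$$

which is negligible.

After a union bound, the heavy cliques occupy pairwise disjoint intervals. The lowest clique is then a sweep set, and it is sparse by (F3). So Case 2 occurs. ∎

### The Neck Is Never Cut

**Lemma 8.** *Except with negligible probability, a call on $U=N_i$ makes $N_i$ a part.*

*Proof.* Write $p=p_i$. A cut separating $z$ from $z'$ has conductance at least $2/3$ by (D1). For any other cut, the smaller side avoids $z,z'$ and has volume at most $5q\ell p$. If that side contains $o$ or a path vertex, its border is at least $p$, and $1/(5q\ell)>\gamma$. So only $\{x\}$ can be sparse. It suffices to show that, in each iteration, $u_x$ lies strictly between two other values except with negligible probability.

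*The rate of mixing.* Let $P$ be the averaging operator of $G_i\{N_i\}$. It is self-adjoint and positive semidefinite for the inner product $\langle f,g\rangle=\sum_vd_vf(v)g(v)$, whose norm we denote by $\|\cdot\|$. Let

$$\mathcal E(f)=\sum_{\{v,v'\}}w(v,v')(f(v)-f(v'))^2=2\langle f,(I-P)f\rangle.$$

Put $\lambda=1-\cos(\pi/(2\ell))\le\pi^2/(8\ell^2)$ and $\rho=1-\lambda/2$.

Suppose that $f(z)=f(z')=0$. Consider one path, with the value at $z,z'$ fixed to zero. The function $\psi$ with value $\sin(\pi j/(2\ell))$ at the $j$-th vertex is an eigenfunction of the non-lazy walk on this path, with eigenvalue $1-\lambda$. It is positive, so this is the largest eigenvalue by the Perron–Frobenius theorem [1]. Hence the edges at the path contribute at least $\lambda\sum d_vf(v)^2$ to $\mathcal E(f)$, where the sum runs over the path.

The edges at $o$ contribute $\mathcal E'=pf(o)^2+b_{i-1}(f(x)-f(o))^2$. Since $b_{i-1}\le p$, $d_o\le2p$ and $d_x=(R+1)b_{i-1}$,

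$$d_xf(x)^2+d_of(o)^2\le(2R+4)\mathcal E'=(\ell^2/2+4)\mathcal E'\le\mathcal E'/\lambda.$$

Altogether, $\|f\|^2\le\mathcal E(f)/\lambda$.

Now let $f$ satisfy $f(z)=f(z')$ and $\langle f,1\rangle=0$. Then $\|f\|^2\le\|f-f(z)\|^2\le\mathcal E(f)/\lambda$. These functions form a $P$-invariant subspace, so they satisfy

$$\|P^\tau f\|\le\rho^\tau\|f\|\qquad\text{for all }\tau\ge0.\tag{5}$$

*The paths spread out.* Fix iteration $\tau+1$, so that $u=P^\tau D^{-1}r$. For every $f$,

$$\langle f,u\rangle=\sum_v(P^\tau f)(v)\,r_v.\tag{6}$$

Let $\psi_k$ be the copy of $\psi$ on the $k$-th path, extended by zero and scaled so that $\langle\psi_k,1\rangle=1$. Then $a_k=\langle\psi_k,u\rangle$ is a weighted average of $u$ on that path. The variables $g_k=\sum_v\psi_k(v)r_v$ are independent centered Gaussians with a common variance $s^2=\sum_v\psi_k(v)^2$. Path vertices have degree at most $2p$, so Cauchy–Schwarz gives $s^2\ge1/(4\ell p^2)$.

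Let a bar denote the average over $k=1,\dots,q$. The function $\psi_k-\bar\psi$ is an eigenfunction of $P$ with eigenvalue $\rho$, because the contributions of the paths cancel at $z$ and $z'$. By (6),

$$a_k-\bar a=\rho^\tau(g_k-\bar g).$$

Except with probability $e^{-\Omega(q)}$, we have $|\bar g|\le s/3$, some $g_k$ exceeds $s$, and some $g_k$ is below $-s$. Then the paths contain a value above $\bar a+\frac23\rho^\tau s$ and a value below $\bar a-\frac23\rho^\tau s$.

*The vertex $x$ stays in the middle.* We have $u_x-\bar a=\langle f,u\rangle$ for $f=\mathbf 1_x/d_x-\bar\psi$, and (5) applies to this $f$. Since $d_x\ge q\ell p$,

$$\|f\|^2\le\frac1{q\ell p}+\frac{2ps^2}q\le\frac{6ps^2}q.$$

All degrees are at least $p$. By (5) and (6), the centered Gaussian $u_x-\bar a$ therefore has variance at most $\|P^\tau f\|^2/p\le6\rho^{2\tau}s^2/q$. So $|u_x-\bar a|\le\frac13\rho^\tau s$ except with probability $e^{-\Omega(q)}$.

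A union bound over the $T\le m$ iterations finishes the proof. ∎

### Putting the Levels Together

*Proof of Lemma 5.* Call a union of blocks *admissible* if it contains the neck or consists of cliques of one type. The first call on each level has an admissible input. By Lemmas 6–8, with probability $1-O(q/\sigma)$ a call on an admissible set does one of two things. It either makes one block a part or splits off a union of heavy cliques. In both cases, all recursive calls have admissible inputs.

Until a failure occurs, there are at most $2n$ calls on each level. By (2), the total failure probability is $O(hnq/\sigma)=O(h/q)=O(1/\log m)$. Finally, every cut of the star $G_h$ has conductance $1$, so $G_h$ becomes one part. ∎

*Proof of Theorem 2.* Assume the outcome of Lemma 5, and let $Y$ be the cluster $y$. It has at most a third of the volume, and

$$1/\kappa(Y)=M/p_{h-1}=4\Lambda R^2(q\Lambda)^h.$$

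We check condition (a) of Lemma 4 for all other clusters.

- The clusters $x_h$ and $z_h$ have volume $M$ and at least $q\ell$ times the border of $Y$.
- A clique vertex of type $j$ in $G_i$ has $1/\kappa=q^i\Delta_{0,j}/\Delta_{i,j}=(q\Lambda)^i$.
- A neck vertex of $G_i$, or $o_h$ when $i=h$, has border at least $p_i$ and volume at most $q^i\Delta_{0,i}$. For $o_i$ with $i\ge1$, this holds because its volume is at most $n\Delta_{0,i-1}\le\Delta_{0,i}$. Thus $1/\kappa\le4\Lambda R(q\Lambda)^i$.

For condition (b), the cut $(Y,\bar Y)$ has weight $p_{h-1}$. This is less than a quarter of the degree of each of $o_h$, $z_{h-1}$ and $z_{h-1}'$. Apart from $y$, all other endpoints of its edges, on any level, are clique vertices. For them (D2) applies.

Lemma 4 now gives $\mathrm{ALG}=\theta(Y)\ge R^h/M$. The bridge $o_0x_0$ has weight $q\ell$ and separates the clusters $x_h$ and $z_h$, so $\mathrm{OPT}\le2q\ell/M$. By (1), the ratio is at least $R^{h-1}$, and

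$$\log R^{h-1}\ge\Big(2-\frac{16}{C^2}\Big)\Big(\frac{\log m}3-4\log\sigma\Big)\ge\Big(2-\frac{16}{C^2}\Big)\Big(\frac13-\frac2C\Big)\log m.$$

For large $C$, this is at least $(2/3-\varepsilon)\log m$. ∎

### A.1 Deferred Proofs

*Proof of Theorem 1.* Color $V$ by the two sides of an optimal cut $S$. Extend the coloring upward: each part of $G_i$ receives the color that has the larger $G_i$-volume in it, with ties broken arbitrarily. Call a vertex of $G_i$ *outvoted* if its color differs from that of its part.

Let $e_i$ be the number of bichromatic edges of $G_i$, and let $e_i'$ of them lie inside parts. By expansion, the outvoted vertices of $G_i$ have total degree at most $e_i'/\phi$. Hence

$$e_{i+1}\le e_i-e_i'+e_i'/\phi\le e_i/\phi.$$

Let $j=\lceil\log m/\log(1/(\phi\eta))\rceil$. If the hierarchy ends before level $j$, repeat its last graph. Let $\mathcal C$ consist of the outvoted clusters below level $j$ and all clusters other than $V$ on level $j$. Since $e_0\ge1$, $\phi^{-j}\le m^\alpha/\phi$ and $\eta^jm\le m^\alpha$,

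$$\sum_{Z\in\mathcal C}\operatorname{border}(Z)\le e_0\sum_{i=1}^j\phi^{-i}+2\eta^jm\le\frac{4m^\alpha}\phi\,e_0.$$

Every pair $v\in S$, $v'\notin S$ is separated by a member of $\mathcal C$. This is clear if their ancestors on level $j$ differ. Otherwise the tree path between them has a bichromatic edge, whose lower end is outvoted and contains exactly one of them. Weighting the pair by $d_vd_{v'}$, we get

$$\sum_{Z\in\mathcal C}\operatorname{vol}(Z)\operatorname{vol}(\bar Z)\ge\operatorname{vol}(S)\operatorname{vol}(\bar S).$$

Now $\theta(Z)=\operatorname{vol}(V)\operatorname{border}(Z)/(\operatorname{vol}(Z)\operatorname{vol}(\bar Z))$. Dividing the two inequalities shows that some $Z\in\mathcal C$ has $\theta(Z)\le(4m^\alpha/\phi)\,\theta(S)$. Refinement can only decrease the value. ∎

*Proof of Lemma 4.* Every cluster $Z\notin\{Y,V\}$ satisfies $\theta(Z)\ge\kappa(Z)\ge4\kappa(Y)\ge2\theta(Y)$. So the solver starts with $Y$, and exchanging $Y$ itself for another cluster does not help.

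Write $\theta(X)=\operatorname{border}(X)/g(\operatorname{vol}(X))$, where $g(t)=t(1-t/\operatorname{vol}(V))$ is $1$-Lipschitz on $[0,\operatorname{vol}(V)]$. Consider moving one cluster other than $Y$, or exchanging two such clusters. Let $\nu$ be the total volume that changes sides. By (b), the border grows by at least half the sum of the borders of the moved clusters. Since $\kappa(Z)\ge2\theta(Y)$, this is at least $\theta(Y)\nu$. The denominator grows by at most $\nu$. Hence $\theta$ does not decrease. ∎

*Proof of Theorem 3.* We use the construction and notation of Section 5. We choose $\phi_0$ so small that $F\ge64$ and $\phi\le3/(d_0+1)$. Note that $J\ge4$.

*The hierarchy is valid.* For $i\ge1$, every part of $G_i$ is a star in which each leaf has at least a $\phi$ fraction of its degree going to the center. For a leaf in $X_i$, the fraction is at least $1/(1+F/2)\ge\phi$. The side of a cut that avoids the center thus has border at least $\phi$ times its volume. This also covers the single part $G_{h+1}$. The parts of $G_0$ have conductance at least $3/(d_0+1)$.

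Consider the part of $G_i$ that replaces a vertex of degree $d$ in $G_{i+1}$. For $i=0$ its volume is $\Gamma d$, where $\Gamma=d_0n_0J+1$. For $i\ge1$ its volume is:

- $(16J+1)d$ if the vertex is marked;
- between $(2J+1)d$ and $(2J+5)d$ if the vertex is $o$, because there are at most twice as many edges between $o$ and $X_i$ as redirected edges;
- $(2J+1)d$ otherwise.

All these volumes exceed $d/\eta$. So this is a $(\phi,\eta)$-hierarchy.

*The ratio.* By induction, a cluster on level $i\ge1$ has $1/\kappa=\Gamma(16J+1)^{i-1}$ if it is marked, and $1/\kappa\le\Gamma(2J+5)^{i-1}$ otherwise. On level $0$ we have $\kappa=1$. Let $Y$ and $Z_a$ be the clusters $y$ and $a$ of $G_{h+1}$. Then

$$\operatorname{vol}(Y)=\Gamma(16J+1)^h,\qquad\operatorname{vol}(Z_a)=F^{h-1}\Gamma(2J+1)^h\ge F^{h-1}8^{-h}\operatorname{vol}(Y)\ge\operatorname{vol}(Y).$$

Since $16J+1\ge4(2J+5)$, condition (a) of Lemma 4 holds. Condition (b) holds because $(Y,\bar Y)$ has one edge, and every cluster other than $Y$ that this edge leaves has border at least $4$. Hence $\mathrm{ALG}\ge1/\operatorname{vol}(Y)$.

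The $2^h$ edges between $o$ and $X_1$ form a cut of $G_1$, and thus of $G$. One side contains $Z_a$. The other contains the cluster of the partner of $o$ in $G_h$, whose volume is at least $JF^{h-1}\Gamma(2J+1)^{h-1}\ge\operatorname{vol}(Z_a)/3$. So $\mathrm{OPT}\le2^{h+2}/\operatorname{vol}(Z_a)$, and

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{F^{h-1}}{4\cdot16^h}\ge\frac\phi4(32\phi)^{-h}.$$

The graph $G$ has at most $2F^{h-1}\Gamma(17J)^h$ edges. As $\Gamma=O(F)$, this is at most $(c'/(\phi\eta))^h$ for a constant $c'$. Choose $h=\lfloor\log m/\log(c'/(\phi\eta))\rfloor$, which is at least $2$ if $\phi_0\le1/c'$. Then $G$ has at most $m$ edges, and the ratio is at least $\phi^2m^{\alpha'}$, where

$$\alpha'=\frac{\log(1/\phi)-5}{\log(1/(\phi\eta))+\log c'}\ge\alpha-\frac{5+\log c'}{\log(1/\phi)}.$$

*Optimality.* Let $\eta=\phi$. The claim is clear for $G_{h+1}$, so fix $i\le h$. The *cores* of $G_i$ are the pairs $\{v,v'\}$, including $\{o,o'\}$, if $i\ge1$. They are the regular graphs if $i=0$. They cover all vertices outside $X_i$, where we put $X_0=\emptyset$. A core that replaces a vertex of degree $d$ has at most $2d$ outgoing edges.

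Take any $\phi$-expander decomposition $\mathcal P$ of $G_i$. Call a vertex of a core *stray* if its part contains at most half of the vertices of that core. We make three observations.

First, in a core with stray vertices, the internal edges cut by $\mathcal P$ outnumber the outgoing edges at stray vertices. For a pair, this holds because $Jd>2d$. For a regular graph with $s$ stray vertices, at least $3s/2$ internal edges are cut, while each vertex has at most one outgoing edge.

Second, no part of $\mathcal P$ contains non-stray vertices of two cores. If a core has non-stray vertices, they form its intersection with one part, and their volume exceeds $2Jd\ge2d/\phi$. At most $2d$ edges join them to the rest of that part. Of two such sets in one part, the one with smaller volume would have conductance below $\phi$.

Third, the neighbors of any $x\in X_i$ lie in distinct cores. So $x$ shares a part with at most one non-stray neighbor. Moreover, $x$ has strictly more edges to $o$ than to any other neighbor.

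By the second observation, every uncut edge outside the cores either has a stray endpoint or joins $X_i$ to a non-stray vertex. By the other two, the number of uncut edges is therefore at most the number of edges inside cores plus the number between $o$ and $X_i$. Our decomposition attains this bound. Equality requires that no vertex is stray and that all of $X_i$ lies in the part of $o$. Since distinct cores then lie in distinct parts, $\mathcal P$ is our decomposition. ∎
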